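# The Price of Ignoring Censorship in Bandit Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $d$-armed bandits in which a pull of arm $a$ produces feedback only with an unknown probability $p_a$. The simplest strategy is to run an algorithm built for uncensored feedback and repeat its choice until feedback arrives. We call such policies *blind* and ask how close the best one comes to the rate $\sqrt{d_{\rm eff}T}$, where $d_{\rm eff}=\sum_a1/p_a$. We show that a policy which counts censored rounds attains this rate up to a constant. A blind policy that must serve every $p$ with $d_{\rm eff}\le D$ loses, at best, a factor $\Theta(\sqrt{\log(eD/d)})$ when rewards are stochastic. When an adversary selects new rewards after each feedback, the factor is $\Theta(\sqrt{d\log D})$ once $D$ exceeds a fixed power of $d$. In that setting, an algorithm has sublinear regret under every censorship exactly when it has no internal regret. Our analysis also gives an optimal bound on the internal regret of each arm in terms of its own number of pulls.

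## 1 Introduction

A platform often learns the value of a recommendation only if the recommendation is adopted. If its algorithm is updated only when feedback arrives, it keeps making the same recommendation in the meantime and retains no record of the wait.

Guinet, Amin and Jaillet [10] analyzed UCB run in this way. They proved regret $\tilde O(\sqrt{d_{\rm eff}T})$ for every censorship vector $p$, although the algorithm neither knows nor estimates $p$. This raises two questions. Which classical algorithms can safely ignore censorship? And how much does the best of them lose by doing so?

### 1.1 Related Work

Stochastic bandits with lost feedback are studied in [10, 15, 17]. Black-box reductions that wait or repeat actions appear in [11, 13], for action erasures and delays. We know of no earlier lower bound specific to policies that ignore censorship.

For adversarial rewards, the closest work is that of Esposito et al. [7] on stochastic feedback graphs, where censorship corresponds to a graph of self-loops. They obtain $\tilde O(\sqrt{dT/p_{\min}})$, and $\tilde O(\sqrt{d_{\rm eff}T})$ if the censoring indicators of unplayed arms are also revealed. Our Thm. 3.2 uses their idea of estimating $p$ optimistically, and removes both the extra observations and the logarithms in this special case.

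Internal regret and its control through stationary distributions are classical [4, 8]. Under full information, the time-selection bounds of Blum and Mansour [4] scale with how often a modification rule is active. Under bandit feedback, the bounds we know scale with the horizon. Ito's $O(d\sqrt T)$ swap regret bound [12], combined with our Lemma 4.2, gives censored regret $O(d\sqrt T/p_{\min})$. Reaching a square-root dependence on $1/p_{\min}$ requires a different guarantee.

Stoltz and Lugosi [18] showed that exponential weights can have linear internal regret, and Prop. 4.4 adapts this phenomenon. Thm. 4.3 is similar in spirit to the link between swap regret and manipulability in games [5, 6].

### 1.2 Summary of Results

The table gives the smallest achievable worst-case ratio of regret to $\sqrt{d_{\rm eff}T}$, over all $p$ with $d_{\rm eff}\le D\le T$.

| Policy | Stochastic rewards | Adversarial rewards |
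|---|---|---|
| Counts censored rounds, $p$ unknown | $\Theta(1)$ | $\Theta(1)$ |
| Blind | $\Theta(\sqrt{\log(eD/d)})$ | $\Theta(\sqrt{d\log D})$ for $D\ge d^{17}$ |

The last entry is our main result (Thm. 4.1). Its upper bound holds for every $D$ and comes from a new potential function. We also characterize the algorithms that tolerate censorship (Thm. 4.3) and show that EXP3 fails under every non-uniform censorship when $d\geq3$ (Prop. 4.4).

## 2 Problem Setup and Background

**Information Structure:** There are $d\ge2$ arms and $T$ rounds. When arm $a_t$ is played, its feedback is *realized* with probability $p_{a_t}\in(0,1]$, independently of everything else. Realized feedbacks divide time into *episodes*: each episode ends with the round in which a feedback is realized.

**Bandit Model:** At the start of episode $n$, the environment selects a hidden vector $r_n\in[0,1]^d$. Each round of the episode pays $r_n(a_t)$, and only the last payment is revealed. One may think of a customer who stays until he responds and is then replaced.

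An *adversarial* environment selects $r_n$ using the past and its own randomness. In a *stochastic* environment, the $r_n(a)$ are independent with laws depending only on $a$. The latter is equivalent to the multi-armed model of [10] with a fixed action set and bounded rewards. Sec. 4.4 discusses rewards that change within an episode.

**Algorithms:** A *blind* policy chooses an arm $A_n$ using $(A_k,r_k(A_k))_{k<n}$ and private randomness, and plays it throughout episode $n$. Every algorithm for uncensored bandits defines such a policy, and the UCB policy of [10] is an example. A randomized algorithm keeps its draw during the episode, so its input is exactly that of an uncensored run.

**Performance Criterion:** With $n(t)$ the episode containing round $t$, the regret is
$$\mathrm{Reg}(T)=\max_b\ \mathbb E\sum_{t\le T}\big(r_{n(t)}(b)-r_{n(t)}(a_t)\big).$$
Fix $d\le D\le T$. The *price* of a policy is the supremum of $\mathrm{Reg}(T)/\sqrt{d_{\rm eff}T}$ over environments and over all $p$ with $d_{\rm eff}\le D$. The policy may know $d$, $D$ and $T$. We write $\Gamma_{\rm sto}$ and $\Gamma_{\rm adv}$ for the infimum of the price over blind policies in the two models.

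### 2.1 Notations

Let $w_a=1/p_a$ and $w_{\max}=\max_aw_a$. For a blind policy, define
$$N_a(n)=\sum_{k\le n}\mathbf 1\{A_k=a\},\qquad R_{ab}(n)=\sum_{k\le n}\mathbf 1\{A_k=a\}\big(r_k(b)-r_k(a)\big).$$
The second quantity is the *internal regret* from $a$ to $b$. Constants in $O$, $\Omega$ and $\Theta$ are universal, except in Prop. 4.4 and the discussion preceding it, where $d$ and $p$ are fixed.

## 3 Stochastic Bandits

### 3.1 Regret Bounds for Blind Policies

With stochastic rewards, ignoring censorship has a small but unavoidable cost.

**Theorem 3.1.** *For all $2\le d\le D\le T$,*
$$\Gamma_{\rm sto}=\Theta\big(\sqrt{\log(eD/d)}\big).$$
*The upper bound is attained by MOSS [1], whose blind version has regret $O\big(\sqrt{d_{\rm eff}T\log(e\,d_{\rm eff}/d)}\big)$ for every $p$.*

To be safe without censorship, a policy must test each apparently bad arm to a high confidence level. A blind policy runs the same tests when those arms are slow to respond. Consequently, no blind policy can remove the logarithm from the bound of [10] altogether.

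### 3.2 The Gain from Counting Censored Rounds

This loss does not come from $p$ being unknown, in either reward model.

**Theorem 3.2.** *There is a policy, depending only on $d$ and $T$, with $\mathrm{Reg}(T)=O(\sqrt{d_{\rm eff}T})$ for every $p$ and every adversarial environment.*

The policy multiplies importance-weighted losses by a slightly shrunken average of past waiting times. For $d_{\rm eff}\le T$, the rate is optimal even with known $p$ and stochastic rewards (App. B.3).

## 4 Adversarial Bandits

### 4.1 Regret Bounds for Blind Policies

Once rewards can change, the price becomes polynomial in the number of arms.

**Theorem 4.1.** *There are universal constants $c,C>0$ such that, for all $2\le d\le D\le T$,*
$$c\sqrt{\min\{d,(D/d)^{1/16}\}\log(eD/d)}\ \le\ \Gamma_{\rm adv}\ \le\ C\sqrt{d\log D}.$$
*In particular, $\Gamma_{\rm adv}=\Theta(\sqrt{d\log D})$ when $D\ge d^{17}$. The lower bound uses only independent rewards whose means are fixed in advance.*

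In the lower bound, many arms take turns being best. A blind policy cannot tell which turn occupies most of the horizon, so it must retest the bad arms during every turn. Censoring the bad arms then makes all these tests expensive.

### 4.2 Censorship and Internal Regret

Our starting point is that censorship reweights internal regrets.

**Lemma 4.2.** *For a blind policy, with $\nu=n(T)$,*
$$\Big|\mathrm{Reg}(T)-\max_b\sum_aw_a\mathbb ER_{ab}(\nu)\Big|\le w_{\max},\qquad \sum_aw_a\mathbb EN_a(\nu)\le T+w_{\max}.$$

An ordinary regret bound controls only $\sum_aR_{ab}$, in which large terms can cancel. Unequal weights destroy this cancellation. For an algorithm that does not use the horizon, let $\iota(n)$ be the supremum of $\max_{a,b}\mathbb ER_{ab}(n)$ over uncensored adversarial environments.

**Theorem 4.3.** *The blind version of such an algorithm has worst-case regret $o(T)$ for every fixed $p$ if and only if $\iota(n)=o(n)$.*

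Adapting [5], call an algorithm *mean-based* if the following holds for each $\gamma>0$, uniformly over environments: among its first $T$ choices, the expected number that trail the best cumulative reward so far by more than $\gamma T$ is $o(T)$. EXP3 [2], with exploration and learning rates of order $T^{-1/2}$, is mean-based. Indeed, by Doob's inequality its largest cumulative estimation error is $O(T^{3/4})$ in $L^2$.

**Proposition 4.4.** *Let $d\ge3$ and let $p$ be any non-constant vector. The blind version of any mean-based algorithm has regret $\Omega(T)$ on a deterministic reward sequence with a single change.*

### 4.3 A Coupled Potential

Lemma 4.2 calls for a bound on $R_{ab}$ that scales with $\sqrt{N_a}$. We take the stationary-distribution rule from [8] and the mixture of learning rates with a quadratic penalty from [14].

Fix a finite set $\mathcal E\subset(0,1/2]$ with maximum $\bar\eta$. Let $\mathcal H$ be the set of triples $(a,b,\eta)$ with $a\ne b$ and $\eta\in\mathcal E$. For a probability vector $z$ on $\mathcal H$, set
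$$u_a=\sum_{b,\eta}z_{ab\eta},\qquad f_{ab}=\sum_\eta\eta\,z_{ab\eta}.$$
Let $\varphi(y)=y\log y-(1+y)\log(1+y)$ and $\psi(y)=\varphi(\bar\eta Ty)$. Our regularizer, extended to the boundary by continuity, is
$$F(z)=\sum_{h\in\mathcal H}z_h\log z_h+\sum_{a\ne b}u_b\,\psi(f_{ab}/u_b).$$

Away from zero, $\psi$ behaves like the log-barrier used in adaptive bandit algorithms [19]. The new feature is that the barrier on moves *into* $b$ is scaled by the mass $u_b$ of moves *out of* $b$. This charges all the variance created by a pull of $b$ to arm $b$ itself.

> **Algorithm 1.** Set $Y_0=0\in\mathbb R^{\mathcal H}$. In episode $n$:
>
> 1. Let $z$ maximize $\langle z,Y_{n-1}\rangle-F(z)$ over probability vectors.
> 2. Let $q$ be the stationary distribution of the Markov chain with rates $f_{ab}$, so that $\sum_{a\ne c}q_af_{ac}=q_c\sum_{b\ne c}f_{cb}$ for all $c$.
> 3. Draw $c=A_n\sim q$ and observe $\ell=1-r_n(c)$.
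> 4. Set $Y_n=Y_{n-1}+g$, where the only nonzero entries of $g$ are
> $$g_{cb\eta}=\eta\ell-2\eta^2-\frac1{2Tq_c},\qquad g_{ac\eta}=-\eta\ell\,\frac{q_a}{q_c}.$$

**Lemma 4.5.** *Algorithm 1 is well defined. The potential $\Phi(Y)=\max_z\{\langle z,Y\rangle-F(z)\}$ satisfies $\Phi(Y_n)\le\Phi(Y_{n-1})$ on every sample path.*

**Proposition 4.6.** *Let $B=1+\log|\mathcal H|+d+d\log(1+\bar\eta^2T)$. For all arms $a,b$, all $\eta\in\mathcal E$ and all stopping times $\nu\le T$,*
$$\mathbb ER_{ab}(\nu)\le B/\eta+2\eta\,\mathbb EN_a(\nu).$$

This gives the upper bound in Thm. 4.1. It also has a consequence for ordinary bandits.

**Corollary 4.7.** *Without censorship and for $T\ge d$, there is an algorithm that guarantees*
$$\mathbb ER_{ab}(T)\le\gamma\sqrt{\mathbb EN_a(T)}$$
*for all $a,b$ and all adversarial environments, with $\gamma=O(\sqrt{d\log T})$. For $T\ge d^{17}$, any such guarantee with $\gamma\ge1$ requires $\gamma=\Omega(\sqrt{d\log T})$.*

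### 4.4 Rewards that Change within an Episode

Some restriction on changes within an episode is necessary. Take $p=(1,1/3)$, with rewards $(0,1)$ in the first round of each episode and $(1,0)$ in later rounds. Up to a bounded error, a blind policy has regret $\mathbb EN_1(\nu)$ against arm 2 and $\mathbb EN_2(\nu)$ against arm 1, where $\nu=n(T)$. Since $\mathbb EN_1(\nu)+3\mathbb EN_2(\nu)\ge T$, its regret is linear.

Changes that are fixed in advance can be tolerated at an additive cost.

**Proposition 4.8.** *Suppose round $t$ has reward vector $\rho_t$, fixed in advance, and let $V=\max_b\sum_{t<T}|\rho_{t+1}(b)-\rho_t(b)|$. If $d_{\rm eff}\le D$, the blind policy of Thm. 4.1 has regret $O(\sqrt{d\,d_{\rm eff}T\log D})+2w_{\max}V$.*

## 5 Concluding Remarks

The effective dimension determines the minimax regret of censored multi-armed bandits, but attaining that regret requires a record of the censored rounds. Without the record, the relevant property of an algorithm is its internal regret.

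Two cases remain unresolved. Our adversarial bounds do not match throughout $d<D<d^{17}$, and we have not optimized the exponent $17$. We also do not know the price of blindness against round-indexed reward sequences of unrestricted variation.

## A Preliminaries

### A.1 Standard Inequalities

For a random variable $X\in[0,1]$, the change-of-measure inequality of [9] gives
$$\mathrm{KL}(P,Q)\ge\mathbb E_P[X]\log\frac1{\mathbb E_Q[X]}-\log2.\tag{1}$$
We apply it to the learner's history up to a bounded stopping time. By the chain rule, the left side is then the expected sum of the divergences of the observed rewards. For Bernoulli laws we use $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$.

Write $\mathrm{Br}_h$ for the Bregman divergence of $h$. If $h''$ is positive and decreasing, then for $\lambda\ge0$,
$$\lambda(y-y')-\mathrm{Br}_h(y',y)\le\frac{\lambda^2}{2h''(y)}.\tag{2}$$
The left side is nonpositive for $y'\ge y$, and for $y'<y$ we have $\mathrm{Br}_h(y',y)\ge h''(y)(y-y')^2/2$.

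### A.2 Statement and Proof of Lemma A.1

Let $G_k$ be the length of episode $k$, continuing the process past round $T$ when needed. Suppose the policy is blind and the environment does not look at episode lengths. Then the law of $(A_k,r_k)_k$ does not depend on $p$. Given this sequence, the $G_k$ are independent geometric variables with means $w_{A_k}$ and variances at most $w_{A_k}^2$.

**Lemma A.1.** *In this situation, the following hold.*

*(i) Let $w_a=w$, let all other arms be uncensored, and let $nw\le T$. Suppose the conditional mean rewards of any two arms differ by at most $\delta$ in the first $n$ episodes and are equal afterwards. Then*
$$w\,\mathbb ER_{ab}(n)\le\mathrm{Reg}(T)+\delta(n+w\sqrt n).$$

*(ii) Let $w_a=\kappa$ on a set $S$ and $w_a=1$ elsewhere. Let $n\le T/2$ and $M\ge8$ be integers. Suppose that, with probability at least $\alpha$, at least $M$ of the first $n$ episodes use $S$. Then the expected number of rounds $t\le T$ with $n(t)\le n$ and $a_t\in S$ is at least $\frac\alpha4\min\{T,M\kappa\}$.*

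*Proof.* (i) Replace rewards by their conditional means given the past, which changes no expected regret. Over the first $n$ complete episodes, the expected regret against $b$ is
$$\sum_{a'}w_{a'}\mathbb ER_{a'b}(n)\ge w\,\mathbb ER_{ab}(n)-\delta n.$$
Given the actions, $\sum_{k\le n}G_k$ has mean at most $T$ and variance at most $nw^2$. Removing the rounds after $T$ therefore changes the regret by at most $\delta w\sqrt n$.

(ii) Condition on an action sequence in the stated event. By Chebyshev's inequality, the first $M$ episodes in $S$ last at least $M\kappa/2$ rounds with probability at least $1/2$. If they finish by round $T$, all these rounds count. Otherwise, all $T$ rounds lie in the first $n$ episodes, and at most $n\le T/2$ of them are spent outside $S$. ∎

## B Proofs of Sec. 3: Stochastic Bandits

### B.1 Proof of Thm. 3.1

**Upper bound.** We follow the analysis of MOSS in [16, Ch. 9]. After observing each arm once, the algorithm maximizes the index
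$$\hat\mu_{a,s}+\sqrt{(4/s)\log^+(T/(ds))},$$
where $s$ is the number of observations of $a$. Let $\mu_a$ be the means and $\Delta_a$ the gaps. Let $\xi\ge0$ be the largest amount by which the index of a fixed best arm falls below its mean. Lemma 9.3 of [16] gives $\mathbb P(\xi>x)\le15d/(Tx^2)$, so $\mathbb E\xi=O(\sqrt{d/T})$.

Let $J_a$ count the $s\ge1$ at which the index of $a$ exceeds $\mu_a+\Delta_a/2$. For $s\ge64\Delta_a^{-2}\log(e+T\Delta_a^2/d)$, the bonus is at most $\Delta_a/4$. Hoeffding's inequality therefore gives
$$1+\mathbb EJ_a=O\big(\Delta_a^{-2}\log(e+T\Delta_a^2/d)\big).$$

If $\Delta_a>2\xi$, arm $a$ is used in at most $1+J_a$ episodes. The successive episode lengths of $a$ are independent of its successive rewards, so the first $1+J_a$ of them have expected total $w_a(1+\mathbb EJ_a)$. Since $x\mapsto\log(e+x^2)/x$ is decreasing, for every $\epsilon>0$,
$$\mathrm{Reg}(T)\le T\epsilon+2T\,\mathbb E\xi+O\big(d_{\rm eff}\,\epsilon^{-1}\log(e+T\epsilon^2/d)\big).$$
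Take $\epsilon^2=(d_{\rm eff}/T)\log(e\,d_{\rm eff}/d)$.

**Lower bound.** Let $\kappa=\sqrt{D/d}$, so $T\ge d\kappa^2$. If $\kappa<2^{20}$, the uncensored bound $\Omega(\sqrt{dT})$ of [2] suffices. Otherwise, put
$$K=\lceil T/(d\kappa)\rceil,\qquad n=\lfloor T/2\rfloor,\qquad \Delta^2=\frac{\log\kappa}{100K}\le\frac1{100}.$$
Rewards are Bernoulli. Under $P_0$, arm 1 has mean $\frac12+\Delta$ and the others have mean $\frac12$. Under $P_a$, for $a\ne1$, the mean of $a$ is raised to $\frac12+2\Delta$.

Take a blind policy with price $\Gamma\le\sqrt{\log\kappa}/60$, as otherwise there is nothing to prove. Let $E_a=\{N_a(n)<K\}$. Without censorship, the regret under $P_a$ is at least $P_a(E_a)\Delta T/4$. Hence
$$P_a(E_a)\le4\Gamma\sqrt{d/T}/\Delta\le\kappa^{-1/2}.$$
Apply (1), stopping at episode $n$ or at the $K$-th observation of $a$:
$$\tfrac12P_0(E_a)\log\kappa-\log2\le20K\Delta^2=\tfrac15\log\kappa.$$
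Thus $P_0(E_a)\le1/2$. By Markov's inequality, with probability at least $1/3$ a quarter or more of the suboptimal arms reach $K$ observations. Together they then use at least $\lceil dK/8\rceil$ of the first $n$ episodes.

Now set $w_1=1$ and $w_a=\kappa$ for $a\ne1$, so that $d_{\rm eff}\le d\kappa\le D$. Lemma A.1(ii) gives $\mathrm{Reg}(T)\ge\Delta T/96$ under $P_0$. Therefore $\Gamma\ge\Delta\sqrt{T/(d\kappa)}/96=\Omega(\sqrt{\log\kappa})$. ∎

### B.2 Proof of Thm. 3.2

We may assume $d_{\rm eff}\le T$. Attach to each arm an independent sequence of censoring indicators, consumed as the arm is pulled. Let $v_a$ be the number of pulls needed for its first two feedbacks. Let $G_{a,1},G_{a,2},\dots$ be the numbers needed for each further feedback. All these variables are independent. Define
$$s=\frac{T}{\sum_av_a},\qquad \beta_n=s^{1/4}n^{-3/4},\qquad Z_{a,n}=\frac{p_a}n\sum_{i\le n}G_{a,i}.$$

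**The policy.** First pull each arm until it has produced two feedbacks. This warm-up costs at most $2d_{\rm eff}$ in expectation. Afterwards, if arm $a$ has produced $n$ further feedbacks before round $t$, set
$$\hat w_{t,a}=\frac{\sum_{i\le n}G_{a,i}}{n(1+\beta_n)},$$
with $\hat w_{t,a}=0$ when $n=0$. Draw $a_t$ from the distribution $q_t$ minimizing
$$\sum_{t'<t}\langle q,\hat\ell_{t'}\rangle-2\sum_a\sqrt{Tv_aq_a},$$
a weighted form of the regularizer in [1]. Here $\ell_t=1-r_{n(t)}$. The estimate $\hat\ell_t(a)$ equals $\ell_t(a)\hat w_{t,a}/q_{t,a}$ if $a$ is played and realized, and zero otherwise. Sums over rounds exclude the warm-up.

**Moment bounds.** We have $\mathbb Ev_a=2w_a$ and $\mathbb E[1/v_a]\le\mathbb E[1/(v_a-1)]=p_a$. Cauchy–Schwarz gives $d_{\rm eff}^2/\sum_av_a\le\sum_aw_a^2/v_a$. By Jensen's inequality,
$$\mathbb Es^{-1/2}\le\sqrt{2d_{\rm eff}/T},\qquad \mathbb Es^{1/2}\le\sqrt{T/d_{\rm eff}}.\tag{3}$$
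The variables $p_aG_{a,i}$ have mean one and fourth moment at most $24$. By Doob's inequality, $M_{a,k}=\max_{k\le n<2k}|Z_{a,n}-1|$ satisfies $\mathbb EM_{a,k}^4=O(k^{-2})$. In particular, $\mathbb E\sup_nZ_{a,n}^4=O(1)$. Since $(x-\beta)_+\le\min\{x,x^4/\beta^3\}$ for $x\ge0$ and $\beta>0$,
$$\mathbb E(M_{a,k}-\beta)_+=O\big(\min\{k^{-1/2},k^{-2}\beta^{-3}\}\big).\tag{4}$$

**Regret decomposition.** Put $\theta_{t,a}=p_a\hat w_{t,a}$, so that $\hat\ell_t(a)$ has conditional mean $\theta_{t,a}\ell_t(a)$. The regret against $b$ after the warm-up is the expectation of
$$\sum_t\langle q_t-e_b,\hat\ell_t\rangle+\sum_t\ell_t(b)(\theta_{t,b}-1)+\sum_t\ell_t(a_t)(1-\theta_{t,a_t}).$$

*First term.* The regret of follow-the-regularized-leader is at most the range of the regularizer plus $\sum_t[\langle q_t-q_{t+1},\hat\ell_t\rangle-\mathrm{Br}(q_{t+1},q_t)]$ [16, Ch. 28]. By (2), this is at most
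$$2\Big(T\sum_av_a\Big)^{1/2}+\sum_{t,a}\frac{q_{t,a}^{3/2}\,\hat\ell_t(a)^2}{\sqrt{Tv_a}}.$$
The conditional mean of $\hat\ell_t(a)^2$ is at most $w_a\theta_{t,a}^2/q_{t,a}$. By Cauchy–Schwarz and independence, the double sum has expectation at most
$$\sqrt T\Big(\sum_aw_a^2\,\mathbb E[1/v_a]\,\mathbb E\sup_nZ_{a,n}^4\Big)^{1/2}=O(\sqrt{d_{\rm eff}T}).$$

*Second term.* It is at most $T\sup_n(Z_{b,n}-1-\beta_n)_+$. Given $s$, (4) bounds its mean by a constant times
$$T\sum_{k=1,2,4,\dots}\min\{k^{-1/2},k^{1/4}s^{-3/4}\}=O(Ts^{-1/2}).$$

*Third term.* After $n\ge1$ further feedbacks from $a$,
$$1-\theta_{t,a}\le2s^{-1/2}+(\beta_n-s^{-1/2})_++(|Z_{a,n}-1|-s^{-1/2})_+.$$
This stage contains at most $G_{a,n+1}$ pulls of $a$, a number independent of $(s,Z_{a,n})$. Including the stage $n=0$, the mean of the third term given $s$ is at most
$$2Ts^{-1/2}+d_{\rm eff}\Big(1+\sum_{n\le s}\beta_n+O\Big(\sum_{n\ge1}\min\{n^{-1/2},s^{3/2}n^{-2}\}\Big)\Big).$$
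Both sums are $O(\sqrt s)$. By (3), all three terms have expectation $O(\sqrt{d_{\rm eff}T})$. ∎

### B.3 Optimality of Thm. 3.2

This is the standard two-point argument. Let arm 1 have the largest $p_a$, and use $P_0,P_a$ from B.1 with $\Delta=\sqrt{d_{\rm eff}/T}/20$. Since $\sum_{a\ne1}w_a\ge d_{\rm eff}/2$, some $a\ne1$ is observed at most $2T/d_{\rm eff}$ times on average under $P_0$. Then $\mathrm{KL}(P_0,P_a)\le1/10$. Pinsker's inequality, applied to the event that arm 1 is played in at least half the rounds, gives regret $\Omega(\Delta T)$ in one of the two environments.

## C Proofs of Sec. 4: Adversarial Bandits

### C.1 Proof of Lemma 4.2

The event $\{\nu\ge k\}$ is determined before episode $k$. Given the past, $r_k$ and $A_k$, the length $G_k$ has mean $w_{A_k}$. Hence
$$\mathbb E\sum_{k\le\nu}G_k\big(r_k(b)-r_k(A_k)\big)=\sum_aw_a\mathbb ER_{ab}(\nu),\qquad \mathbb E\sum_{k\le\nu}G_k=\sum_aw_a\mathbb EN_a(\nu).$$
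By memorylessness, the overshoot $\sum_{k\le\nu}G_k-T$ has mean at most $w_{\max}$. ∎

### C.2 Proof of Thm. 4.3

An uncensored environment can simulate the episode lengths and make all rewards equal after episode $\nu$. Thus $\mathbb ER_{ab}(\nu)\le\iota(T)$, and Lemma 4.2 gives $\mathrm{Reg}(T)\le d_{\rm eff}\,\iota(T)+w_{\max}$.

Conversely, fix an integer $w$. Take any uncensored environment, make its rewards equal after episode $n$, and apply Lemma A.1(i) with $T=nw$ and $\delta=1$. Only $d$ censorship vectors are involved, so sublinear regret gives $\limsup_n\iota(n)/n\le1/w$. Let $w\to\infty$. ∎

### C.3 Proof of Prop. 4.4

Relabel the arms so that $w_2>w_1$. Choose $\delta>0$ with $(2-5\delta)w_2>2w_1$, and let $n=\lfloor T/(w_1+(2-5\delta)w_2)\rfloor$. The first three arms have rewards $(1,1-\delta,0)$ for $n$ episodes and $(0,\frac12,1)$ afterwards. All other rewards are zero.

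After $n+k$ episodes, the cumulative rewards of these arms are $n$, $(1-\delta)n+k/2$ and $k$. Up to $o(T)$ exceptions in expectation, a mean-based algorithm therefore plays arm 1 until $k=2\delta n$, and then arm 2 until $k=2(1-\delta)n$. The exceptional episodes occupy $o(T)$ rounds in expectation.

By the law of large numbers, these two stretches cover all $T$ rounds with probability tending to one. Before the change, each round gains at most $1$ over arm 3. After it, each round on arm 1 or 2 loses at least $1/2$. The regret against arm 3 is thus at least
$$\tfrac12(2-5\delta)w_2n-w_1n-o(T)=\Omega(T).\qquad∎$$

### C.4 Proof of Lemma 4.5

With $y_0=1/(\bar\eta T)$, we have $\psi''(y)=1/(y(y+y_0))$. The perspective $(u,f)\mapsto u\psi(f/u)$ is therefore convex. The entropy term makes the maximizer $z$ unique and strictly positive. All rates $f_{ab}$ are then positive, so $q$ is unique and positive.

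First-order optimality gives, for every probability vector $z'$,
$$\langle z',Y_{n-1}\rangle-F(z')=\Phi(Y_{n-1})-\mathrm{Br}_F(z',z).$$
It suffices to prove $\langle z',g\rangle\le\mathrm{Br}_F(z',z)$. By continuity, we may take $z'$ strictly positive. Primes denote quantities computed from $z'$.

Let $c$ be the chosen arm, and let $P$ be the law of $(b,\eta)$ under $z$ given that the first coordinate is $c$. For $a\ne c$, put $y_a=f_{ac}/u_c$ and $\lambda_a=q_a/q_c$. Stationarity reads
$$\sum_{a\ne c}\lambda_ay_a=\mathbb E_P\eta.\tag{5}$$

Direct differentiation shows that the perspective has Bregman divergence $u'\,\mathrm{Br}_\psi(f'/u',f/u)$. The entropy has divergence $\mathrm{KL}(z',z)$, which is at least $u'_c\,\mathrm{KL}(P',P)$ by the chain rule. Dropping the nonnegative divergences of the terms with $b\neq c$, we get
$$\frac{\langle z',g\rangle-\mathrm{Br}_F(z',z)}{u'_c}\le U+W-\frac1{2Tq_c},$$
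where
$$U=\mathbb E_{P'}[\eta\ell-2\eta^2]-\mathrm{KL}(P',P),\qquad W=\sum_{a\ne c}\big(-\ell\lambda_ay'_a-\mathrm{Br}_\psi(y'_a,y_a)\big).$$

To bound $U$, let $x=\eta\ell-2\eta^2$. Then $|x|\le\eta\le1/2$, so $e^x\le1+x+x^2\le1+\eta\ell-\eta^2$. The Gibbs variational principle gives
$$U\le\log\mathbb E_Pe^x\le\ell\,\mathbb E_P\eta-\mathbb E_P\eta^2.$$

To bound $W$, use (2), then (5) and $\lambda_a\le1/q_c$:
$$\begin{aligned}W&\le-\ell\sum_{a\ne c}\lambda_ay_a+\frac12\sum_{a\ne c}\lambda_a^2y_a(y_a+y_0)\\&\le-\ell\,\mathbb E_P\eta+\frac12(\mathbb E_P\eta)^2+\frac{y_0\,\mathbb E_P\eta}{2q_c}.\end{aligned}$$
Since $(\mathbb E_P\eta)^2\le\mathbb E_P\eta^2$ and $y_0\mathbb E_P\eta\le1/T$, we obtain $U+W\le1/(2Tq_c)$. ∎

### C.5 Proof of Prop. 4.6

We have $-1-\log(1+y)\le\varphi(y)\le0$. Also $\sum_{a\ne b}u_b=d-1$ and $\sum_{a\ne b}f_{ab}\le\bar\eta$. Jensen's inequality gives $-(B-1)\le F\le0$. By Lemma 4.5, every coordinate of $Y_n$ is at most $\Phi(Y_n)\le\Phi(0)\le B-1$.

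For $a\neq b$, given the past and $r_n$, the increment $g_{ab\eta}$ is integrable with mean
$$\eta q_a\big(r_n(b)-r_n(a)\big)-2\eta^2q_a-\frac1{2T}.$$
Summing up to $\nu$ yields $\eta\,\mathbb ER_{ab}(\nu)-2\eta^2\mathbb EN_a(\nu)-\frac12\le B-1$. ∎

### C.6 Proof of Thm. 4.1: Upper Bound

Set
$$\Lambda=d\log D,\qquad \bar\eta=\min\{1/2,\sqrt{\Lambda D/T}\},\qquad \mathcal E=\{2^{-j}\bar\eta:0\le j\le\lceil\log_2D\rceil\}.$$
Then $\bar\eta^2T\le D^3$, so $B=O(\Lambda)$. Since $w_{\max}\le d_{\rm eff}\le T$, Lemma 4.2 and Prop. 4.6 give
$$\mathrm{Reg}(T)\le Bd_{\rm eff}/\eta+4\eta T+d_{\rm eff}\qquad\text{for all }\eta\in\mathcal E.$$
Let $\eta^\star=\sqrt{\Lambda d_{\rm eff}/T}$. If $\eta^\star>1/2$, the trivial bound $\mathrm{Reg}(T)\le T$ suffices. Otherwise $\mathcal E$ contains a point within a factor two of $\eta^\star$, and the regret is $O(\sqrt{\Lambda d_{\rm eff}T})$. ∎

### C.7 Proof of Thm. 4.1: Lower Bound

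Hiding an improvement in a poorly sampled phase is a standard device; see, for example, [3]. Here unknown censorship forces the policy to perform well in each phase separately.

Let $\kappa=\sqrt{D/d}$, so $T\ge d\kappa^2$. By Thm. 3.1, we may assume that $d\ge3$ and that $\kappa$ exceeds a large universal constant. Put
$$m=\lfloor\min\{d/3,\kappa^{1/8}\}\rfloor,\qquad w=\kappa^{1/3},\qquad L=\lfloor T/(mw)\rfloor,\qquad n=mL,$$
$$K=\lceil T/\kappa\rceil,\qquad \Delta^2=10^{-4}\,md\log\kappa/K,\qquad \varepsilon=22m/w.$$
For large $\kappa$, these choices satisfy
$$\frac T{2w}\le n\le\frac Tw,\qquad \sqrt n\ge w\ge32,\qquad \frac Kn\le\frac{4w}\kappa,\qquad \Delta\le\frac1{100},\qquad 4m\varepsilon\le\kappa^{-1/20}.$$

**Environments.** Divide the first $n$ episodes into $m$ phases of length $L$. Rewards are independent Bernoulli variables. Under $P_0$, their means in phase $j$ are as follows.

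| Arm | $a<j$ | $a=j$ | $j<a\le m+1$ | $a>m+1$ |
|---|---|---|---|---|
| Mean | $\frac12-8\Delta$ | $\frac12+\Delta$ | $\frac12$ | $\frac12-\Delta$ |

After episode $n$, all means equal $1/2$. Let $S=\{m+2,\dots,d\}$, so $|S|\ge d/3$. For $j\le m$ and $c\in S$, the environment $P_{jc}$ raises the mean of $c$ to $\frac12+2\Delta$ during phase $j$ only.

Suppose a blind policy has price
$$\Gamma<\frac\Delta{32}\sqrt{\frac T{d\kappa}}.\tag{6}$$
The right side is $\Omega(\sqrt{m\log\kappa})$, so it suffices to reach a contradiction.

**Step 1: internal regrets are small.** Give one arm weight $w$ and leave the others uncensored. Then $d_{\rm eff}\le dw\le D$, and (6) implies
$$\mathrm{Reg}(T)\le\Delta T\sqrt{w/\kappa}=\Delta T/w\le2\Delta n.$$
Take any of our environments, make its means equal after an episode $k\le n$, and apply Lemma A.1(i) with $\delta=10\Delta$. For all $a,b$, this gives
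$$\mathbb ER_{ab}(k)\le22\Delta n/w=\varepsilon\Delta L.\tag{7}$$
Since the law of the actions does not depend on $p$, all these inequalities hold simultaneously.

**Step 2: arm $j$ dominates phase $j$ on average under $P_0$, but not under $P_{jc}$.** Let $N_{i,j}$ count the episodes of phase $j$ that use arm $i$. For $j<i\le m+1$, arms $i$ and $j$ have equal means before phase $j$. Applying (7) to $R_{ij}(jL)$ gives
$$\mathbb E_0N_{i,j}\le\varepsilon L.\tag{8}$$
For $i\le m$, applying it to $R_{i,m+1}(n)$ gives
$$8\sum_{j>i}\mathbb E_0N_{i,j}\le\mathbb E_0N_{i,i}+\varepsilon L\le(1+\varepsilon)L.\tag{9}$$
The environment $P_{jc}$ agrees with $P_0$ before phase $j$. Applying (7) to $R_{jc}(jL)$ under $P_{jc}$, and then (8), gives
$$\mathbb E_{jc}N_{j,j}\le\varepsilon L+\sum_{k<j}\mathbb E_0N_{j,k}\le m\varepsilon L.\tag{10}$$

**Step 3: the policy samples $S$ often.** Let $E$ be the event that fewer than $K$ of the first $n$ episodes use $S$, and suppose $P_0(E)\ge3/4$. Set $X_j=\mathbf 1_EN_{j,j}/L$. By (8) and (9),
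$$\frac1m\sum_j\mathbb E_0X_j\ge\frac34-\frac Kn-m\varepsilon-\frac{1+\varepsilon}8\ge\frac12.$$
By (10), $\mathbb E_{jc}X_j\le m\varepsilon$.

Stop the history at episode $n$ or at the $K$-th episode in $S$, whichever comes first. Each $X_j$ is a function of this stopped history. Each observation from $S$ contributes to just one divergence $\mathrm{KL}(P_0,P_{jc})$, and contributes at most $40\Delta^2$. Summing (1) over $j$ and $c$ gives
$$\frac{md\log\kappa}{250}=40K\Delta^2\ge\frac{m|S|}2\log\frac1{4m\varepsilon}\ge\frac{md\log\kappa}{120}.$$
This is impossible, so $P_0(E)<3/4$.

**Step 4: censor $S$.** Set $w_a=\kappa$ on $S$ and $w_a=1$ elsewhere, so that $d_{\rm eff}\le d\kappa\le D$. By Lemma A.1(ii), under $P_0$ the first $n$ episodes spend at least $T/16$ rounds of the horizon on $S$ in expectation. Each such round loses $\Delta$ against arm $m+1$. The other arms occupy at most $n$ rounds of these episodes and gain at most $\Delta$ per round. Hence
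$$\mathrm{Reg}(T)\ge\Delta(T/16-n)\ge\Delta T/32>\Gamma\sqrt{d\kappa T},$$
which contradicts the definition of the price. ∎

### C.8 Proof of Cor. 4.7

Use the tuning of C.6 with $D=T$, and write $\bar N=\mathbb EN_a(T)$. If $\bar N\le4\Lambda$, use $R_{ab}\le N_a$. Otherwise apply Prop. 4.6 with $\eta$ within a factor two of $\sqrt{\Lambda/\bar N}$.

Conversely, suppose the guarantee holds with factor $\gamma$, and fix $a\ne b$. Let an uncensored environment simulate a censored run up to $\nu=n(T)$, and then give reward $0$ to $a$ and $1$ to $b$. Let $x$ be the expected number of later pulls of $a$. Then
$$\mathbb ER_{ab}(\nu)\le\gamma\sqrt{\mathbb EN_a(\nu)+x}-x\le\gamma\sqrt{\mathbb EN_a(\nu)}+\gamma^2/4.$$
Together with $R_{ab}\le N_a$, this gives $\mathbb ER_{ab}(\nu)\le\frac32\gamma\sqrt{\mathbb EN_a(\nu)}$. By Lemma 4.2 and Cauchy–Schwarz, the blind policy has price at most $3\gamma+1$. Apply Thm. 4.1 with $D=T$. ∎

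### C.9 Proof of Prop. 4.8

Extend $\rho_t$ constantly after $T$. At the starting round $t_n$ of episode $n$, draw a geometric length $G_n^a$ of mean $w_a$ for every arm, and let the chosen arm determine the actual length. Set $r_n(a)=\rho_{t_n+G_n^a-1}(a)$. The algorithm observes $r_n(A_n)$, and $r_n$ is independent of $A_n$ given the past. Thus Prop. 4.6 applies.

For a geometric $G$ of mean $w$ and bounded $h$, we have $\mathbb E\sum_{k=0}^{G-1}h(k)=w\,\mathbb Eh(G-1)$. Given the past and $A_n=a$, the expected regret of the episode against $b$ is therefore
$$w_a\,\mathbb E\big[\rho_{t_n+G_n^a-1}(b)-r_n(a)\big].$$
Expanding $\rho(b)$ in increments shows that this exceeds $w_a\mathbb E[r_n(b)-r_n(a)]$ by at most
$$w_a\sum_{t\ge t_n}|\rho_{t+1}(b)-\rho_t(b)|\,(1-p_{\min})^{t+1-t_n}.$$

It remains to check that, for each $t$,
$$\mathbb E\sum_{n:\,t_n\le t}w_{A_n}(1-p_{\min})^{t+1-t_n}\le2w_{\max}.$$
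Replace $w_{A_n}$ by the episode length, which preserves the expectation. Each round $t'\le t$ then contributes at most $(1-p_{\min})^{t+1-t'}$, for a total of at most $w_{\max}$. The overshoot past $t$ contributes at most $w_{\max}$ in expectation. The bound of C.6 therefore increases by at most $2w_{\max}V$. ∎
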